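# Reversibility Order of Context-Free Languages over Trees Without Unary Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how large $k$ must be for $k$-reversible tree languages to yield the context-free string languages. The ranked alphabet is fixed, has a binary symbol and has no unary one, and words have at least two letters. Let $s$ be the number of letters, $r$ the maximum rank, and $\gamma$ the growth rate of the number of tree shapes. In the worst case over Chomsky normal form grammars with $N$ nonterminals, the least sufficient $k$ is $O(1)$ if $s<\gamma^r$, is $\log_r\log\log N+O(1)$ if $s=\gamma^r$, and is $\log_r\log N+O(1)$ if $s>\gamma^r$. Hence the hierarchy of yields collapses exactly when $s<\gamma^r$. For binary skeletons, the three cases correspond to at most 15, exactly 16, and at least 17 letters.**

***Index Terms*—Context-free languages, descriptional complexity, grammatical inference, reversible tree languages.**

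## I. Introduction

Context-free languages cannot be identified in the limit from positive examples [1]. A common remedy is to give the learner a tree over each word of the sample. The object inferred is then a tree language, and the reach of the method depends on which string languages are yields of the tree languages that it can learn.

Reversibility is one of the main sources of such methods. Angluin [2] introduced the $k$-reversible string languages. Sakakibara [3] carried the case $k=0$ over to skeletons, that is, derivation trees without internal labels, and proved that reversible grammars generate all context-free languages. López, Sempere, and García [4] defined $k$-reversible tree languages for every $k$. They showed that these classes grow strictly with $k$, gave a cubic inference algorithm, and proposed tree classes as a source of new learnable classes of context-free languages. Other extensions of Sakakibara's method appear in [5] and [6].

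Sakakibara's grammars may have chain rules, and the resulting unary paths can store any amount of information in a skeleton. Without unary nodes, a tree holds only a bounded number of bits per letter. In this setting the proposal of [4] raises two questions. Does the hierarchy remain infinite when trees are replaced by their yields? And, since the learner must be given $k$ in advance, which $k$ covers all grammars of a given size?

We answer both questions for every ranked alphabet that has a binary symbol and no unary one. The answer to the second is exact up to an additive constant. With binary skeletons over at most 15 letters, one fixed $k$ covers every context-free language of words of length at least two, so larger orders give no new string language. From 16 letters on, no fixed $k$ suffices. The order needed for exactly 16 letters is exponentially smaller than the order needed for 17.

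The closest earlier results known to us are those of Crespi Reghizzi and San Pietro. They represent every regular language as the image of a strictly locally testable language over an alphabet of twice the size, with a window logarithmic in the number of states [7]. They also prove a Chomsky–Schützenberger theorem with a grammar-independent alphabet [8]. We borrow their idea of spreading the name of a state over a long block of letters. A fixed window allows only finitely many locally testable languages, however, whereas a fixed order allows infinitely many reversible ones. Both of our bounds therefore need other arguments. These use two classical tools, the splitting of a tree at a central node [9] and Gilbert's greedy choice of codewords [10].

Section II gives the definitions and states the main theorem. Section III proves the lower bounds. Section IV shows how a code turns a suitable grammar into a $k$-reversible automaton, and Section V constructs the codes. Conclusions follow, and a normal form for grammars is proved in the Appendix.

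## II. Notation and Definitions

Let $V$ be a finite ranked alphabet, and let $V_i$ be its set of symbols of rank $i$. We always assume that $V_1=\emptyset$ and $V_2\ne\emptyset$. The elements of $\Sigma=V_0$ are called *letters* and have no other rank. Let $s=|\Sigma|\ge1$, and let $r$ be the maximum rank. Constants in $O$-notation may depend on $V$. Logarithms are binary unless a base is shown, and $\lambda$ is the empty word.

The *yield* of a tree is the word formed by its leaves. A *context* is a tree in which exactly one leaf is replaced by the link point $\bullet$. We write $c\#t$ for the result of putting $t$ at the link point of $c$. The link point does not count as a letter.

The *$k$-root* $\mathrm{root}_k(t)$ consists of the labeled nodes of $t$ at distance at most $k$ from the root. A tree of depth at most $k$ shares its $k$-root with no other tree. The number $R_k$ of $k$-roots is at most $(|V|+1)^{2r^k}$.

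A *tree automaton* has finitely many states, some of them final, and a partial deterministic transition function $\delta(\varphi,p_1,\dots,p_d)=p$. The arguments $p_i$ are states or letters, and the target $p$ is a state. The function is extended to trees, with $\delta(a)=a$ for a letter $a$. Two states or letters *share a $k$-root* if they are reached by trees with the same $k$-root. Following [4], the automaton is *$k$-reversible* if both of the following hold.

- No two distinct final states share a $k$-root.
- If two transitions with the same symbol and target differ in exactly one argument, then the two values of that argument do not share a $k$-root.

*Lemma 2.1 ([4, Lemma 3.2]):* If a $k$-reversible automaton accepts $c\#t$ and $c\#t'$, and $\mathrm{root}_k(t)=\mathrm{root}_k(t')$, then $\delta(t)=\delta(t')$.

*Proof:* At every node of the path from the root to the link point, the two subtrees have the same $k$-root. Their states agree at the root by the first condition. The second condition carries this agreement down the path. □

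A *shape* is a tree whose leaves are unlabeled. Let $a_n$ be the number of shapes with $n$ leaves, and let $\Phi(y)=\sum_{i\ge2}|V_i|y^i$. Then

$$a_n=\Theta(\gamma^n n^{-3/2}),\qquad\text{where}\quad 1/\gamma=\max_{y>0}\,(y-\Phi(y)).\tag{1}$$

This is the smooth inverse-function theorem [11, Th. VII.2]. Indeed, the generating function of the shapes satisfies $y=z\psi(y)$ with $\psi(y)=(1-\Phi(y)/y)^{-1}$. The series $\psi$ has nonnegative coefficients and is aperiodic because $V_2\neq\emptyset$, and $y/\psi(y)$ attains its maximum inside the interval of convergence. Counting binary shapes alone gives $\gamma\ge4$.

Let $\mathcal Y_k$ be the class of yield languages of $k$-reversible automata over $V$. These languages are context-free, and $\mathcal Y_k\subseteq\mathcal Y_{k+1}$. As in [4], no automaton accepts a single leaf, so *all string languages considered consist of words of length at least two*. Let $\kappa(N)$ be the least $k$ such that $\mathcal Y_k$ contains every such language that has a Chomsky normal form grammar with at most $N$ nonterminals.

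*Theorem 2.2:* As $N\to\infty$,

$$\kappa(N)=\begin{cases}O(1),& s<\gamma^r,\\ \log_r\log\log N+O(1),& s=\gamma^r,\\ \log_r\log N+O(1),& s>\gamma^r.\end{cases}$$

*Example 2.3:* For binary skeletons, $\Phi(y)=y^2$, so $\gamma=4$ and $\gamma^r=16$. With two binary symbols, $\gamma^r=64$. For skeletons with nodes of ranks two and three, $\gamma=27/5$ and $\gamma^r=157.464$. In this last case the order is bounded exactly when there are at most 157 letters. □

## III. Lower Bounds on the Order

A tree with $\ell$ letters splits at a central node into at most $r+1$ pieces. In a reversible automaton, the smaller pieces determine the state at the boundary of the largest one. They can take about $(\gamma s)^{r\ell/(r+1)}$ values, while there are $s^\ell$ words. These quantities coincide when $s=\gamma^r$, and for that case we also need the polynomial factor.

*Lemma 3.1:* For every $\ell\ge2$ there is a set $P$ of trees and contexts, with
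$$|P|=O\big((\gamma s)^{r\ell/(r+1)}/\ell^2\big),$$
such that every tree with $\ell$ letters equals $c\#t$ for some $c,t\in P$.

*Proof:* By (1), there are $O((\gamma s)^n n^{-3/2})$ trees with $n$ letters. The number of contexts with $n$ letters is $(n+1)a_{n+1}s^n=O((\gamma s)^n(n+1)^{-1/2})$.

Put $b=\ell/(r+1)$. First include in $P$ all trees and contexts with at most $rb-b/(2r)$ letters. Their number is within the stated bound. Since $r\ge2$, they include all those with at most $\ell/2$ letters.

Given a tree with $\ell$ letters, take the deepest node that has more than $\ell/2$ letters below it. At this node the tree splits as $c_0\#\varphi(t_1,\dots,t_d)$, and each of the *pieces* $c_0,t_1,\dots,t_d$ has at most $\ell/2$ letters. Detach a largest piece, which is already in $P$. It has $b+e$ letters for some real $e\ge0$, and the remainder is a tree or a context with $rb-e$ letters. If $e\ge b/(2r)$, the remainder is also in $P$. We add all other remainders to $P$ and count them.

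Let $e<b/(2r)$. Then $r(b+e)<\ell$, so there are exactly $r+1$ pieces. Each has between $b-re>b/2$ and $b+e$ letters. The remainder is determined by $\varphi$, the position of the detached piece, and the other $r$ pieces. Their sizes can be chosen in at most $((r+1)e+1)^r$ ways. There are at least two of these pieces, and at most one is a context. Hence each choice of sizes gives $O((\gamma s)^{rb-e}\ell^{-2})$ remainders. The possible values of $e$ are spaced by one, so $\sum_e((r+1)e+1)^r(\gamma s)^{-e}=O(1)$. □

The next lemma places no restriction on the number of states.

*Lemma 3.2:* The logarithm of the number of sets $L\cap\Sigma^\ell$ with $L\in\mathcal Y_k$ is
$$O\big(R_k(\gamma s)^{r\ell/(r+1)}/\ell\big).$$

*Proof:* Order the set $P$ of Lemma 3.1. Given a $k$-reversible automaton, make the following records.

- For each tree $t\in P$, record the first tree $t'\in P$ with $\delta(t')=\delta(t)$.
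- For each context $c\in P$ and each $k$-root $\rho$, record the first tree $t'\in P$ such that $\mathrm{root}_k(t')=\rho$ and $c\#t'$ is accepted.

A record is left blank when there is no such tree.

Let $c,t\in P$. By Lemma 2.1, $c\#t$ is accepted if and only if some tree $t'$ is recorded for $(c,\mathrm{root}_k(t))$, and $t$ and $t'$ have the same record. Thus the records determine all accepted trees with $\ell$ letters. There are at most $(|P|+1)^{|P|R_k}$ systems of records, and $\log(|P|+1)=O(\ell)$. □

*Theorem 3.3:* If $s>\gamma^r$, then $\kappa(N)\ge\log_r\log N-O(1)$. If $s=\gamma^r$, then $\kappa(N)\ge\log_r\log\log N-O(1)$.

*Proof:* Let $\ell=\lfloor\log_sN\rfloor$. Every subset of $\Sigma^\ell$ has a Chomsky normal form grammar with at most $N$ nonterminals, namely the start symbol and one nonterminal for each nonempty word shorter than $\ell$. If all $2^{s^\ell}$ subsets belong to $\mathcal Y_k$, then Lemma 3.2 gives
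$$R_k=\Omega\big(\ell\,(s/\gamma^r)^{\ell/(r+1)}\big).$$
Since $\log R_k=O(r^k)$, we obtain $r^k=\Omega(\ell)$ in the first case and $r^k=\Omega(\log\ell)$ in the second. □

## IV. Separated Grammars and Codes

Fix a binary symbol $\sigma$ and a symbol $\tau$ of rank $r$. Let $g\ge4$ be a power of two. For $w\in\Sigma^g$, the *seed* $[w]$ is the perfect binary tree with yield $w$ whose internal nodes are all labeled $\sigma$. A tree is *plain* if none of its subtrees is a seed. This depends only on its shape, and we write $b_n$ for the number of plain shapes with $n$ leaves. Plain trees will store information, and the grammar will be simulated at the nodes above the seeds.

*Lemma 4.1:*

(a) There are at least $2^{\lfloor n/3\rfloor}$ plain shapes with $n$ leaves and depth at most $\log_rn+r+1$, each of which has a three-leaf subtree if $n\ge3$. We fix such a family and call its shapes *shallow*.

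(b) For $1<\theta<\gamma$ there is $n_0\ge1$ such that $b_n\ge\theta^{n-n_0}$ for all $n$, whenever $g>2n_0$.

(c) $b_{n+1}\ge b_n\ge a_n-na_{n-g+1}$, where $a_i=0$ for $i\le0$.

*Proof:* (a) Group the leaves into $\lfloor n/3\rfloor$ triples and at most two single leaves. Give each triple either of its two $\sigma$-shapes. Join the groups by a fixed tree, formed by a $\tau$-tree filled level by level and at most $r-2$ further $\sigma$-nodes on top. This gives the depth bound. Every subtree with at least four leaves contains a triple, while a seed has no three-leaf subtree.

(b) Choose $n_0$ with $a_{n_0}\ge\theta^{n_0}$. Cut the leaves into groups of $n_0$ and possibly one smaller group. Give the groups arbitrary shapes, and join them from left to right by $\sigma$. A subtree with more than $n_0$ leaves has a right child with fewer than $g/2$ leaves, so it is not a seed.

(c) If $t$ is plain and $a$ is a letter, then $\sigma(t,a)$ is plain. A shape that is not plain arises by expanding one leaf of a shape with $n-g+1$ leaves into a seed. □

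We consider grammars whose nonterminals include the seeds, with $[w]\to w$ as the only rule for $[w]$. The start symbol $x_0$ is not a seed. Every other rule is either *branching*, $x\to yy'$, or *linear*, $x\to uyv$ with $u,v\in\Sigma^*$. A linear rule carries a *label* that determines $(u,v)$, and rules with different labels count as different. The grammar is *separated* if the following hold.

(S1) Two distinct branching rules differ in at least two of their three nonterminals.

(S2) Two distinct linear rules with the same label differ both in $x$ and in $y$.

*Lemma 4.2:* Fix $\varepsilon>0$ and $\ell_0$. Let $L$ have a Chomsky normal form grammar with at most $N$ nonterminals. For every $g$ there are $\Lambda=O(g+\log N)$ and a separated grammar that generates a subset of $L$ and whose linear rules are of two kinds.

- There is one *short* rule $x_0\to[w']w''$, with label $w$, for each $w=w'w''\in L$ with $|w'|=g<|w|<\Lambda$.
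- Each *long* rule $x\to uyv$ has a label $(u,v,j)$, where $\ell_0\le|uv|\le\Lambda$ and $j$ is an integer with $1\le j\le2^{\varepsilon|uv|}$. This label is determined by $x$, $y$ and $j$.

Moreover, every word of $L$ of length at least $\Lambda$ has a derivation without short rules.

*Proof:* See the Appendix. □

A *step* is a context in which one child of the root is $\bullet$ and the other children, called *blocks*, are plain trees. A *codeword* for a label with pair $(u,v)$ is a sequence of steps $e_1,e_2,e_3,e_4$, with root symbols $\sigma,\tau,\sigma,\sigma$, such that $e_4\#e_3\#e_2\#e_1$ has yield $u\bullet v$. A codeword has $r+1$ *components*:

- the block $B_0$ of $e_1$;
- the blocks $B_1,\dots,B_{r-1}$ of $e_2$, from left to right;
- the *tail* $(e_3,e_4)$.

We call $B_0,\dots,B_{r-1}$ the *inner blocks*. A *$k$-code* assigns a codeword to each label so that, for any two linear rules with distinct labels, the following hold. Primes refer to the second codeword.

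(C1) The codewords differ in some inner block.

(C2) If they agree in all components except $B_0$, then $\mathrm{root}_k(e_1\#t)\ne\mathrm{root}_k(e_1'\#t')$ for all trees $t,t'$ that are not plain.

(C3) If the rules have the same $x$ and the same $y$, and the codewords agree in all components except one $B_i$ with $i\ge1$, then $\mathrm{root}_k(B_i)\ne\mathrm{root}_k(B_i')$.

*Lemma 4.3:* Suppose that a separated grammar generates $L'$ and has a $k$-code. Let $E$ be a set of plain trees of depth between $1$ and $k$. Then $L'\cup\mathrm{yield}(E)\in\mathcal Y_k$.

*Proof:* We build an automaton with transitions of three types.

1. For every subtree $t=\varphi(t_1,\dots,t_d)$, $d\geq2$, of a block, of a seed, or of a member of $E$, put $\delta(\varphi,t_1,\dots,t_d)=t$. A seed is identified with its nonterminal.
2. For every rule $x\to yy'$, put $\delta(\sigma,y,y')=x$.
3. For every rule $x\to uyv$ with codeword $e_1,\dots,e_4$, put the four transitions
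$$y\xrightarrow{e_1}\langle y,e_1\rangle_1\xrightarrow{e_2}\langle e_3,e_4,x\rangle_2\xrightarrow{e_3}\langle e_4,x\rangle_3\xrightarrow{e_4}x.$$

Here $p\xrightarrow{e}p'$ is the transition with the symbol and the blocks of $e$, with $p$ at the link point, and with target $p'$. We call $p$ its *source*, and we say that the four transitions belong to *phases* 1 to 4. The final states are $x_0$ and the members of $E$.

A plain state or a seed is reached only by itself. A tree that reaches any other state contains a seed. In a passage through the four phases, the transition of phase 2 comes from some rule, and the names of its source and target force the other three transitions of that rule. By induction, the yields of the trees that reach a nonterminal are exactly the words that it generates. The yield language is therefore $L'\cup\mathrm{yield}(E)$. Distinct final states share no $k$-root, because the members of $E$ have depth at most $k$.

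Call the arguments and the target of a transition its *entries*. Take two transitions with the same symbol and rank that differ in exactly one entry. We show that this entry is an argument and that its two values share no $k$-root. This proves both determinism and $k$-reversibility.

A transition of type 1 has only plain arguments, and its target is plain or a seed. No other transition has either property, so type 1 cannot be paired with another type. Two transitions of type 1 are excluded because the target and the list of arguments determine each other. Two of type 2 are excluded by (S1). Transitions of types 2 and 3 differ at the position of the block. If they agree in the other argument, then the phase is 1 and their targets also differ.

Both transitions are thus of type 3. Their link points have the same position, since otherwise two arguments differ. Their phase is the same, since otherwise both source and target differ. In phase 1, the target and the list of arguments determine each other. In phases 3 and 4, the source and the list of the other entries determine each other. So the phase is 2, and by (S2) the two rules have distinct labels.

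By (C1), the differing entry is not the target. Hence the tails and the left-hand sides $x$ agree. If the entry is the source, then (C1) and (C2) show that its values share no $k$-root. If it is a block, then the rules also have the same $y$ and $e_1$, and (C3) applies. □

## V. Upper Bounds on the Order

We first let the $k$-root see every block in full.

*Theorem 5.1:* For every $s$, $\kappa(N)\le\log_r\log N+O(1)$.

*Proof:* Apply Lemma 4.2 with $g=4$, $\varepsilon=1/(4r)$ and a large constant $\ell_0$. Put $k=\lceil\log_r\Lambda\rceil+r+2$. Delete the short rules, and let $E$ contain a shallow tree for each word of $L$ shorter than $\Lambda$.

Consider a label $(u,v,j)$ with $\ell=|uv|$. The two outermost letters of the longer of $u,v$ form the tail. Cut the other letters into $r$ nonempty factors of $u$ or $v$, in a way that depends only on $|u|$ and $|v|$. These factors are the yields of the inner blocks, with $B_0$ next to the link point. All inner blocks receive shallow shapes.

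The first inner block of maximum length has at least $(\ell-2)/r$ letters. For large $\ell_0$,
$$2^{\lfloor(\ell-2)/(3r)\rfloor}\ge2^{\varepsilon\ell}(\ell+1)s^2.$$
The shape of this block can therefore encode $j$, $|u|$ and the letters of the tail, by an injection that depends only on $\ell$ and the length of the block. The inner blocks then determine the label, which gives (C1).

All blocks have depth less than $k$, which gives (C3). Equality of the $k$-roots in (C2) would make $B_0$ a child of the root of $e_1'\#t'$. This is impossible, because $B_0\ne B_0'$ and $t'$ is not plain. Lemma 4.3 now gives $L\in\mathcal Y_k$, and $\Lambda=O(\log N)$. □

When $s\le\gamma^r$, we encode the two kinds of linear rules separately. The long rules make no demand on $k$.

*Lemma 5.2:* Let $1<\theta<\gamma$ satisfy $s<\theta^{r+1}$, and let $n_0$ be as in Lemma 4.1(b). There are $\varepsilon$ and $\ell_0$, independent of $g$ and $L$, with the following property. If $g>2n_0$, the long rules of Lemma 4.2 have a code that is a $k$-code for every $k$, and in which the left child of every inner block is a letter.

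*Proof:* Choose $\varepsilon>0$ with
$$2^{\varepsilon(r+2)}<\theta\qquad\text{and}\qquad s\,2^{2\varepsilon(r+2)}<\theta^{r+1}.\tag{2}$$
For a label $(u,v,j)$, put $n=\lfloor|uv|/(r+2)\rfloor$, which is large when $\ell_0$ is large. We have $\lfloor|u|/n\rfloor+\lfloor|v|/n\rfloor\ge r+1$. Thus a suffix of $u$ and a prefix of $v$ can be divided into a total of $r+1$ units of $n$ letters.

Choose a unit next to the link point for $B_0$, and merge two other adjacent units. This is possible: either one side has at least three units, or one side has two and the other has at least one. The merged unit and the remaining $r-2$ units are the yields of the blocks of $e_2$. Between $n$ and $n+r+1$ letters are left. Cut them into two nonempty factors of $u$ or $v$ for the tail. We make all these choices depend only on $|u|$ and $|v|$.

An inner block may have any shape $\sigma(a,t)$ with $a$ a leaf and $t$ plain. A block of the tail may have any plain shape. There is one further restriction. Put $J=\lceil2^{\varepsilon(r+2)(n+1)}\rceil$, so that $j\le J$. For each $n$, divide the $b_{n-1}$ shapes of $B_0$ into $J$ classes of nearly equal size, and require $B_0$ to have a shape in class $j$. By (2), the classes are nonempty for large $n$.

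Now $B_0$ determines $j$, and by Lemma 4.2 the triple $(x,y,j)$ determines the label. Hence the premise of (C3) never holds.

Choose the codewords one at a time. Reject a candidate if it agrees with an earlier codeword in all components other than $B_0$, or in all components other than the tail. Consider either kind of rejection.

The earlier label must have the same $n$, since the longest block of $e_2$ has $2n$ letters. It is then determined by the lengths of its two words, by its index, and by the letters of the omitted component. So only $O(nJs^n)$ earlier labels can cause a rejection.

The agreeing components have at least $(r+1)n$ letters in total. By Lemma 4.1(b), each earlier label therefore rejects a fraction $O(J\theta^{-(r+1)n})$ of the candidates. The total rejected fraction is $O(nJ^2s^n\theta^{-(r+1)n})$. By (2), this is less than one once $\ell_0$ is large, and so a candidate always remains. The resulting code satisfies (C1), and the premise of (C2) never holds. □

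For the short rules, the $k$-root sees only the first $h$ letters of each inner block and the shape above them.

*Lemma 5.3:* Let $h\ge g$ satisfy
$$2^{\lfloor h/3\rfloor}>(r+1)^2s^{g+r+1}\max_{1\le p\le\Lambda}\frac{s^p}{b_p^{\,r}}.\tag{3}$$
Put $\ell_1=g+rh+r+2$, and let $k\ge\log_rh+r+3$. Then the short rules with $|w|\ge\ell_1$ have a $k$-code in which the left child of every inner block has $h$ letters.

*Proof:* For $w=w'w''$, put $p=\lfloor(|w''|-rh-1)/(r+1)\rfloor\ge1$. Cut $w''$ into $r$ factors of length $h+p$, one factor of length between $p$ and $p+r$, and a last letter. In this order, these are the yields of $B_0,\dots,B_{r-1}$ and of the two blocks of the tail. Every step has its link point on the left.

An inner block has the form $\sigma(H,T)$. Its *head* $H$ is any shallow tree on the first $h$ letters, and its *body* $T$ is any plain tree on the other $p$. The block is plain, because $H$ has a three-leaf subtree. The blocks of the tail are arbitrary plain trees. Thus each inner block has at least $2^{\lfloor h/3\rfloor}b_p$ choices, and the tail has at least $b_p$.

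Say that two codewords *clash* if they agree in $r$ components, and the omitted component is either the tail or an inner block with the same head in both. Choose the codewords one at a time, avoiding clashes.

Fix the omitted component. The other components include an inner block, so an earlier word that can clash with $w$ has the same $p$. It can differ from $w$ only in the seed and in the omitted body or tail. There are at most $(r+1)s^{g+p+r+1}$ such words. Each rejects a fraction at most $1/(2^{\lfloor h/3\rfloor}b_p^{\,r})$ of the candidates. Summing over the $r+1$ components and using (3), we see that a candidate remains.

The absence of clashes gives (C1). Under the premise of (C2) or (C3), it shows that the two heads differ. The heads have depth at most $k-2$. In the two trees being compared they occupy the same position, at distance at most two from the root. The $k$-roots therefore differ. □

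*Theorem 5.4:* If $s<\gamma^r$, then $\kappa(N)=O(1)$. If $s=\gamma^r$, then $\kappa(N)\le\log_r\log\log N+O(1)$.

*Proof:* Choose $1<\theta<\gamma$ with $s<\theta^{r+1}$. In the first case, require also that $s\le\theta^r$. Take $n_0$, $\varepsilon$ and $\ell_0$ from Lemma 5.2, and apply Lemma 4.2 with a power of two $g>2n_0$ specified below. Let $h\ge g$ be the least integer satisfying (3), and put
$$k=\lceil\log_r\ell_1\rceil+r+3=\log_rh+O(1).$$
Delete the short rules with $|w|<\ell_1$. Let $E$ contain a shallow tree for each word of $L$ shorter than $\ell_1$.

Encode the remaining linear rules by Lemmas 5.2 and 5.3. A long and a short codeword differ in all $r\ge2$ inner blocks, so the union of the two codes is a $k$-code. Lemma 4.3 gives $L\in\mathcal Y_k$. It remains to bound $h$.

If $s<\gamma^r$, let $g$ be the least power of two above $2n_0$. Lemma 4.1(b) gives $s^p/b_p^{\,r}\le\theta^{rn_0}$ for all $p$. Hence $h=O(1)$.

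If $s=\gamma^r$, let $g$ be the least power of two above $\max(2n_0,2\log\log N)$. Then $\Lambda=O(\log N)$ and $\gamma^g\ge(\log N)^4$. By (1), uniformly for $p\le\Lambda$,
$$pa_{p-g+1}/a_p=O(\Lambda^{5/2}\gamma^{-g})=o(1).$$
For large $N$, Lemma 4.1(c) gives $b_p\ge a_p/2$, and so $s^p/b_p^{\,r}=O(\Lambda^{3r/2})$. Hence $h=O(g+\log\Lambda)=O(\log\log N)$. □

Theorems 3.3, 5.1 and 5.4 together prove Theorem 2.2.

*Corollary 5.5:* If $s<\gamma^r$, then some $\mathcal Y_k$ contains every context-free language of words of length at least two. If $s\ge\gamma^r$, then there is a constant $c$ such that $\mathcal Y_k\subsetneq\mathcal Y_{k+c}$ for every $k$.

*Proof:* The first claim restates $\kappa(N)=O(1)$. In the other cases, $\kappa$ stays within a constant of a function that tends to infinity with bounded increments. Hence, for a suitable $c$, it takes a value in every interval $(k,k+c]$. A language attaining that value lies in $\mathcal Y_{k+c}\setminus\mathcal Y_k$. □

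## VI. Conclusions and Future Work

For ranked alphabets with a binary symbol and no unary one, we have determined up to an additive constant the worst-case order of reversibility needed to yield a context-free language. The hierarchy of [4] gives infinitely many classes of string languages exactly when $s\ge\gamma^r$. Below this value, inference with one fixed order can reach every context-free language of words of length at least two, provided that the words are presented with suitable trees. In general these trees are not the skeletons of the original grammar.

We have not determined the level at which the hierarchy collapses when $s<\gamma^r$. Nor have we shown that every two consecutive levels differ when $s\ge\gamma^r$. Alphabets without a binary symbol, which restrict the possible lengths of words, also remain to be studied.

## Appendix
## Proof of Lemma 4.2

Let $S$ be the start symbol of the given grammar, and let $L(X)$ be the language of its nonterminal $X$. Put $m=\lceil c_1(g+\log N)\rceil$ and $M=c_2m$. The constants $c_1\ge1$ and $c_2\ge2$ are chosen at the end.

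*Grouping the derivations.* Let $\mathcal N$ be the set of triples $(u,X,v)$ with $u,v\in\Sigma^*$ and $|uv|<m$. Give these triples the following rules.

(a) $(u,X,v)\to(uu',Y,\lambda)(\lambda,Z,v'v)$, if $X\Rightarrow^*u'YZv'$ and $|uu'v'v|<m$.

(b) $(u,X,v)\to uu'(\lambda,Y,\lambda)v'v$, if $X\Rightarrow^*u'Yv'$ and $m\le|uu'v'v|\le2M$.

(c) $(u,X,v)\to[w']w''$, if $w'w''=uwv$ for some $w\in L(X)$ with $M<|w|\le3M$.

By induction on derivations, $(u,X,v)$ generates only words of $uL(X)v$. We claim that it generates $uwv$ whenever $w\in L(X)$ and $|w|>M$.

In a derivation tree of $w$, call a node *heavy* if it has more than $M$ letters below it. Start at the root, and let $u',v'$ denote the parts of $w$ to the left and right of the current node. While $|uu'v'v|<m$ and the node has exactly one heavy child, move to that child. Each move adds at most $M$ letters to $u'v'$. The walk stops in one of three ways.

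- If $|uu'v'v|\ge m$, a rule (b) applies.
- Otherwise, if there are two heavy children, a rule (a) applies.
- Otherwise there is no heavy child, so $|w|<2M+m$ and a rule (c) applies.

In the first two cases, the words that remain to be derived are longer than $M$ and shorter than $w$. The claim follows by induction on $|w|$.

*Separating the rules.* Number the elements of $\mathcal N^3$ from $1$ to $|\mathcal N|^3$, and let $I$ be the group of integers modulo $2|\mathcal N|^3+1$.

Put $\mu=\lfloor\varepsilon m/4\rfloor$. Let $G$ be the group of integers modulo $2^{\mu q}$, where $q$ is large enough that there is an injection $\iota$ from the pairs $(u,v)$ with $|uv|\le4M$ into $G$. Let
$$D=\{i2^{\mu n}:0\le i<2^\mu,\ 0\le n<q\}.$$
Every element of $G$ is a sum of $q$ elements of $D$.

The nonterminals of the final grammar are the seeds and the triples $(A,\xi,\zeta)\in\mathcal N\times I\times G$. The start symbol is $x_0=((\lambda,S,\lambda),0,0)$. For all $\xi\in I$, $\zeta,\zeta'\in G$ and $d\in D$, the rules $A\to BC$, $A\to uBv$ and $A\to[w']w''$ of kinds (a), (b) and (c) give, respectively,

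$$\begin{aligned}
(A,\xi,\zeta+\zeta')&\to(B,\xi+\nu,\zeta)\,(C,\xi-\nu,\zeta'),\\
(A,\xi,\zeta+\iota(u,v)+d)&\to u\,(B,\xi,\zeta)\,v,\\
(A,\xi,\iota(\lambda,w'')+d)&\to[w']\,w''.
\end{aligned}$$

Here $\nu$ is the number of $(A,B,C)$. The last two lines are the long rules. We also add the short rules and the rules $[w]\to w$. A nonterminal with first coordinate $(u,X,v)$ still generates only words of $uL(X)v$, so the grammar generates a subset of $L$.

Since $|I|$ is odd, any two of $\xi$, $\xi+\nu$ and $\xi-\nu$ determine $\xi$ and $\nu$, and hence $(A,B,C)$. Any two of the $G$-coordinates determine the third. This proves (S1).

*Labels.* A long rule of kind (b), with $A=(u_0,X,v_0)$ and $B=(\lambda,Y,\lambda)$, receives the *tag* $(|u_0|,|v_0|,X,Y)$. A long rule of kind (c) receives the tag $(A,\xi,w')$. Number all pairs $(\text{tag},d)$ from $1$ on, with the tags of kind (b) first. The index $j$ of a long rule is the number of its pair.

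A label of kind (c) determines its rule, and so does the label of a short rule. A label of kind (b) determines $A$, $B$ and $\iota(u,v)+d$, because $u_0$ is a prefix of $u$ and $v_0$ is a suffix of $v$. Given this label, either nonterminal of the rule determines the other. This proves (S2).

Give each seed the $G$-coordinate $0$. For a long rule $x\to uyv$, the index $j$ determines $d$, and the $G$-coordinates of $x$ and $y$ then determine $\iota(u,v)$. Thus $x$, $y$ and $j$ determine the label.

*Long words.* Put $\Lambda=4Mq$. A word of $L$ of length at least $\Lambda$ has a derivation from $(\lambda,S,\lambda)$ by rules (a)–(c). Each use of (b) or (c) produces at most $4M$ letters, including those of its seed. There are therefore at least $q$ such uses.

Assign the $I$-coordinates from the root downward, starting with $0$. For any choice of the elements $d$, assign the $G$-coordinates from the leaves upward. The root receives the sum of $\iota(u,v)+d$ over all uses of linear rules. As there are at least $q$ uses and $0\in D$, the elements $d$ can be chosen to make this sum zero. We obtain a derivation from $x_0$ without short rules.

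*Constants.* We have $|\mathcal N|\le Nm^2s^m$ and $m\ge g+\log N$. Hence there are fewer than $2^{c_0m}$ tags of kind (c), for an integer $c_0$ depending only on $s$. Put $c_2=2+\lceil c_0/\varepsilon\rceil$.

There are at most $(s+2)^{4M+1}$ pairs $(u,v)$ with $|uv|\le4M$, and $\mu\ge\varepsilon m/8$ when $\varepsilon m\ge4$. So $q$ can be taken to be a constant that does not depend on $c_1$. Finally, take $c_1$ large enough that
$$m\ge\max(\ell_0,4/\varepsilon)\qquad\text{and}\qquad m^2N^2q2^\mu\le2^{\varepsilon m}.$$

There are at most $m^2N^2$ tags of kind (b), and $|D|\le q2^\mu$. A label of kind (b) therefore has $j\le2^{\varepsilon m}$, while $|uv|\ge m$. A label of kind (c) has $j\le2^{(c_0+\varepsilon)m}\le2^{\varepsilon(M-m)}$, while $|uv|>M-g\ge M-m\ge m$. In both cases $j\le2^{\varepsilon|uv|}$ and $\ell_0\le|uv|\le4M\le\Lambda$. Since $\Lambda=O(m)=O(g+\log N)$, the proof is complete. □

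## References

[1] E. M. Gold, "Language identification in the limit," *Inform. Contr.*, vol. 10, pp. 447–474, 1967.

[2] D. Angluin, "Inference of reversible languages," *J. ACM*, vol. 29, no. 3, pp. 741–765, 1982.

[3] Y. Sakakibara, "Efficient learning of context-free grammars from positive structural examples," *Inform. Computat.*, vol. 97, pp. 23–60, 1992.

[4] D. López, J. M. Sempere, and P. García, "Inference of reversible tree languages," *IEEE Trans. Syst., Man, Cybern. B*, vol. 34, 2004, doi: 10.1109/TSMCB.2004.827190.

[5] H. Fernau, "Learning tree languages from text," in *Proc. 15th Annu. Conf. Computational Learning Theory*, 2002, pp. 153–168.

[6] T. Oates, D. Desai, and V. Bhat, "Learning k-reversible context-free grammars from positive structural examples," in *Proc. 19th Int. Conf. Machine Learning*, 2002.

[7] S. Crespi Reghizzi and P. San Pietro, "From regular to strictly locally testable languages," arXiv:1108.3626, 2011.

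[8] S. Crespi Reghizzi and P. San Pietro, "Non-erasing Chomsky–Schützenberger theorem with grammar-independent alphabet," arXiv:1805.04003, 2018.

[9] P. M. Lewis, R. E. Stearns, and J. Hartmanis, "Memory bounds for recognition of context-free and context-sensitive languages," in *Proc. 6th Annu. Symp. Switching Circuit Theory and Logical Design*, 1965, pp. 191–202.

[10] E. N. Gilbert, "A comparison of signalling alphabets," *Bell Syst. Tech. J.*, vol. 31, pp. 504–522, 1952.

[11] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 2009.
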